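# Jackknife Averaging of Composite Quantile Regressions Dominates Least Squares Averaging in High Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Optimality theorems for quantile model averaging compare an estimator only with other averages of the same fits. They do not say whether it should be preferred to least squares. This paper answers that question when the candidate models are misspecified, overlap arbitrarily, have dimensions proportional to the sample size, and are polynomially many. We first prove that delete-one cross-validation finds the best convex combination of composite quantile regressions, for general quantile weights. We then show that, with one fixed choice of quantile weights, the resulting estimator is asymptotically at least as accurate as the infeasible best average of least squares fits. This holds for every error distribution in a broad class, and for Gaussian as well as independent non-Gaussian covariates. With randomly drawn candidate models and isotropic covariates, the estimator matches optimally tuned ridge regression under normal errors and strictly improves on it under every other error law in the class.

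## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is resistant to outlying responses, but a fit at one quantile can be very inefficient. Composite quantile regression (CQR), due to Zou and Yuan (2008), recovers much of the efficiency by giving several quantiles a common slope. Bradic, Fan and Wang (2011) studied unequal weights for the quantiles. Weighted CQR is a rank regression in the sense of Jaeckel (1972). In fixed dimension, the theorem of Chernoff and Savage (1958) therefore supplies weights for which it is never less efficient than least squares. Tu et al. (2026) developed rank regression with general scores in dimensions that are small relative to the sample size $n$.

When the regressors are uncertain, one can average the fits of several models. Hansen (2007) and Hansen and Racine (2012) chose the weights of least squares fits by the Mallows criterion and by the jackknife. Peng, Li and Yang (2023) established the optimality of the former over the whole simplex, for nested models and in-sample loss. Lu and Su (2015) introduced jackknife model averaging (JMA) for quantile regression.

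Wang and Zou (2019) extended JMA to CQR. They showed that its prediction error, divided by that of the best average, tends to one. For $M$ models, $K$ quantiles and largest dimension $\bar k$, they require $MK^2\bar k^2\log n/n\to0$, and they leave weighted CQR as an open problem. Yu, Zhang and Liang (2024) and Wan, Fang and Jiang (2025) treat general losses, the latter with sparse high-dimensional candidates.

In these results for the check loss, each candidate estimates its population target consistently, so the efficiency of the fitting method does not enter the conclusion. Yet efficiency is the reason for using CQR, and estimation error is far from negligible in practice. The simulations of Wang and Zou use up to 20 regressors with 50 observations.

When the dimension is proportional to $n$, classical efficiency rankings can be reversed (El Karoui et al., 2013). In this regime LeJeune, Javadi and Baraniuk (2020) and Ando and Komaki (2023) computed risks of least squares averages, and Koriyama et al. (2024) analysed M-estimators averaged over subsamples. Closest to our subject, Zhou, Claeskens and Bradic (2020) derived risks of composite and averaged $\ell_1$-penalized quantile estimators. They found numerically that none of the methods compared was systematically best.

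We show that one version of JMA for CQR is, asymptotically, never worse than any convex combination of the least squares fits to the same models. Comparing the two methods model by model cannot give this conclusion. The loss of an average is a quadratic form, and in a large ensemble it is governed by the off-diagonal entries. More accurate fits can have a worse average if their errors are more strongly correlated. Our main result orders *every entry* of the two quadratic forms. We also prove that the jackknife attains the minimum of the form. Combining the two results gives an estimator that improves on oracle ridge regression, even with more regressors than observations.

Section 2 defines the estimators. Section 3 gives the weight criterion and the main theorems, and Section 4 makes the comparison with ridge regression. Section 5 concludes. Assumptions and proofs are in the Appendixes.

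## 2 Model framework and estimator

### 2.1 Weighted composite quantile regression

We observe independent copies $(x_i,y_i)$, $i\le n$, of
$$y=\alpha+x^T\beta+\varepsilon .$$
Here $x\in\mathbb R^p$ has mean zero and nonsingular covariance $\Sigma$. The error $\varepsilon$ is independent of $x$ and has law $F$, mean zero and variance $\sigma^2$. Everything except $F$ may depend on $n$, and $p$ may exceed $n$.

Let $\rho_\tau(z)=z(\tau-\mathbf 1\{z\le0\})$. Levels $0<\tau_1<\dots<\tau_K<1$ and weights $\nu_k>0$ determine a *score*
$$J(\tau)=\sum_{k=1}^K\nu_k(\tau_k-\mathbf 1\{\tau\le\tau_k\}).$$
It is nondecreasing and has integral zero. We scale the weights so that $\int_0^1J^2=1$. If $Z$ has quantile function $Q_Z$, then
$$D_J(Z):=\int_0^1J\,Q_Z=\min_{b_1,\dots,b_K}\sum_{k=1}^K\nu_k\,\mathrm E\rho_{\tau_k}(Z-b_k).\tag{2.1}$$
A vector is identified with its empirical distribution. Thus the weighted CQR slope minimizes $D_J$ of the residual vector.

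The case $K=1$ is quantile regression, and equal weights give ordinary CQR. We call
$$\tau_k=\frac{k}{K+1},\qquad \nu_k\propto\Phi^{-1}\Big(\frac{k+1}{K+2}\Big)-\Phi^{-1}\Big(\frac{k}{K+2}\Big)\tag{2.2}$$
the *normal weights*, where $\Phi$ is the standard normal distribution function. Their score tends to $\Phi^{-1}$ in $L^2$ as $K\to\infty$.

### 2.2 Model averaging estimator

Candidate $m\le M$ uses a set $A_m$ of $p_m$ regressors and a score $J_m$. Let $\hat\beta_m$ be any measurably chosen minimizer of $D_{J_m}\big((y_i-x_i^T\theta)_{i\le n}\big)$ over $\theta$ supported on $A_m$. For $w$ in the unit simplex $\mathcal W\subset\mathbb R^M$, put
$$\hat\beta(w)=\sum_{m=1}^Mw_m\hat\beta_m,\qquad L_n(w)=\|\Sigma^{1/2}\{\hat\beta(w)-\beta\}\|^2 .$$
Define $L_n^{LS}(w)$ in the same way from the least squares fits, with intercept, on the same sets $A_m$.

Let $P_m$ be the orthogonal projection onto $E_m=\Sigma^{1/2}\mathbb R^{A_m}$. Write
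$$\delta_m=-(I-P_m)\Sigma^{1/2}\beta,\qquad \kappa_{ml}=\frac{\operatorname{tr}(P_mP_l)}n,\qquad\kappa_m=\frac{p_m}n .$$
The vector $\delta_m$ is the bias of model $m$. The number $\kappa_{ml}\in[0,\kappa_m\wedge\kappa_l]$ measures the overlap of two models.

## 3 Weight selection and asymptotic properties

### 3.1 Leave-one-out CV criterion

Let $\hat\beta_{-i}(w)$ be computed without observation $i$. For a score $J_0$, define
$$CV_n(w)=D_{J_0}\Big(\big(y_i-x_i^T\hat\beta_{-i}(w)\big)_{i\le n}\Big),\qquad \hat w\in\arg\min_{w\in\mathcal W}CV_n(w).$$
By (2.1), this is a linear program in $w$ and the intercepts. It is a weighted form of the criterion of Wang and Zou, with one change. They average the candidates' intercepts, whereas we fit the intercepts to the leave-one-out residuals of the average.

The corresponding composite prediction error is
$$\mathrm{CPE}_n(w)=D_{J_0}\big(y-x^T\hat\beta(w)\big),$$
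computed for a new observation with the data held fixed.

### 3.2 Asymptotic properties of the estimator

The assumptions are stated in Appendix A. They allow polynomially many models, each of dimension at most a fixed fraction of $n$ below one.

**Theorem 3.1.** *Under Assumptions 1–3,*
$$\sup_{w\in\mathcal W}|CV_n(w)-\mathrm{CPE}_n(w)|=o_p(1)\qquad\text{and}\qquad L_n(\hat w)=\min_{w\in\mathcal W}L_n(w)+o_p(1).$$

*Proof.* See Appendix E.

**Remark 1.** The number of quantiles is unrestricted. The candidates may have different scores, so the jackknife can also choose among quantile weights. When $\min_wL_n(w)$ stays away from zero, both the loss and the *excess* prediction error of JMA have ratio $1+o_p(1)$ to their minima.

The next theorem is the main result.

**Theorem 3.2.** *Suppose that Assumptions 1–3 hold and that $\max_{1\le m\le M}\|J_m-\Phi^{-1}\|_2\to0$, as is the case for (2.2) with any $K\to\infty$. There are nonrandom $\sigma_m\in[0,\sigma]$ such that, uniformly in $w\in\mathcal W$,*
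$$L_n^{LS}(w)=\sum_{m,l}w_mw_l\frac{\delta_m^T\delta_l+\kappa_{ml}\sigma^2}{1-\kappa_{ml}}+o_p(1),\tag{3.1}$$
$$L_n(w)\le\sum_{m,l}w_mw_l\frac{\delta_m^T\delta_l+\kappa_{ml}\sigma_m\sigma_l}{1-\kappa_{ml}}+o_p(1).\tag{3.2}$$
*Consequently,*
$$L_n(\hat w)\le\min_{w\in\mathcal W}L_n^{LS}(w)+o_p(1).\tag{3.3}$$
*If $F$ is not normal, then for each $a>0$ there is $c>0$ such that*
$$L_n(w)\le L_n^{LS}(w)-c+o_p(1)$$
*uniformly over the $w$ satisfying $\sum_{m,l}w_mw_l\kappa_{ml}\ge a$.*

*Proof.* See Appendix F.

**Remark 2.** The minimum in (3.3) may use both the data and the true $\beta$. It therefore covers Mallows averaging, least squares JMA, smoothed information criteria and every selection rule on the same candidates. The estimator on the left uses no knowledge of $F$, $\Sigma$ or $\beta$, and it estimates no density. For isotropic Gaussian covariates, formula (3.1) is in essence due to LeJeune et al. (2020).

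## 4 Comparison with ridge regression

Let $\Sigma=I$, $p/n\to\gamma\in(0,\infty)$ and $\|\beta\|\to b_0>0$. Let $L_*$ be the positive solution of
$$\frac1{L_*}=\frac1{b_0^2}+\frac1{\gamma(\sigma^2+L_*)} .\tag{4.1}$$
This is the limiting risk of optimally tuned ridge regression. Under Gaussian covariates and errors it is also the asymptotic minimax risk over the sphere of radius $b_0$, among all estimators (Dicker, 2016; see also Dobriban and Wager, 2018). LeJeune et al. (2020) showed that least squares averaged over random subsets of the right size attains $L_*$.

Fix $0<\kappa_0<\sigma^2/(\sigma^2+b_0^2)$. For every $1\le k\le\min\{p,(1-\kappa_0)n\}$, draw $n$ subsets of size $k$ uniformly, independently of one another and of the data. Use all of them as candidates, with the weights (2.2) and $K\to\infty$.

**Theorem 4.1.** *Under Assumptions 1 and 2, $L_n(\hat w)\le L_*+o_p(1)$. If $F$ is not normal, then $L_n(\hat w)\le L_*-c+o_p(1)$ for some $c>0$.*

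*Proof.* See Appendix F.

**Remark 3.** Under normal errors, JMA thus reaches the minimax level without being told the signal strength. Under every other error law allowed by Assumption 1, it is strictly more accurate than ridge regression with an oracle penalty.

## 5 Conclusions

Jackknife averaging of normally weighted composite quantile regressions loses nothing, to first order, against the best least squares average. It gains whenever the errors are non-normal and the estimation variance of that average does not vanish.

The results have three limitations. The remainders are additive, so the comparisons are informative when the optimal loss stays away from zero. The errors must be independent of the covariates. For non-Gaussian designs we require independent covariates and individually small omitted coefficients. We do not know whether (3.3) survives the omission of a single strong non-Gaussian regressor.

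## Appendix A. Assumptions and Lemmas

The constants $q>2$, $B<\infty$, $c_0>0$ and $\kappa_0\in(0,1)$ are fixed.

**Assumption 1.** $\mathrm E|\varepsilon|^q<\infty$. The law $F$ has a density $f$ that is positive and continuous on an open interval, possibly unbounded, and is zero outside it.

**Assumption 2.** One of the following holds.

- **(G)** $x\sim N(0,\Sigma)$.
- **(I)** $p\le Bn$, and the coordinates of $x$ are IID from a fixed law with mean zero and variance one that satisfies a Poincaré inequality. Every coefficient omitted by some candidate satisfies $|\beta_j|\le n^{-c_0}$.

**Assumption 3.** $M\le n^B$, $1\le p_m\le(1-\kappa_0)n$ and $\|\Sigma^{1/2}\beta\|\le B$. The scores $J_0,\dots,J_M$ belong to
$$\mathcal J=\Big\{J\text{ nondecreasing}:\ \int_0^1J=0,\ \|J\|_2=1,\ \|J\|_q\le B\Big\}.$$

**Remark 4.** Case (I) includes standardized uniform, exponential and chi-square covariates. For large $B$, the class $\mathcal J$ contains the scores with equal or normal weights on equally spaced levels, for all $K$, as well as $\Phi^{-1}$. By Helly's theorem and uniform integrability, $\mathcal J$ is compact in $L^2$.

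### Notation

Positive constants $c,C$ do not depend on $n$ or on the candidate. The symbol $\|\cdot\|$ denotes the Euclidean or $L^2$ norm, $\|z\|_n=\|z\|/\sqrt n$ for $z\in\mathbb R^n$, and $W_2$ is the quadratic Wasserstein distance.

From now on $\varepsilon$ is the vector of errors. The variables $e\sim F$ and $G,G'\sim N(0,1)$ are independent. We replace $x_i$ by $\Sigma^{-1/2}x_i$ and let $X$ be the matrix with these rows. Since $D_J$ is shift invariant, we may take $\alpha=0$. Then
$$\Delta_m:=\Sigma^{1/2}(\hat\beta_m-\beta)=\delta_m+\hat u_m,$$
where $\hat u_m$ minimizes
$$\ell_m(u)=D_{J_m}(\varepsilon-X\delta_m-Xu),\qquad u\in E_m .$$
Under either design, $X\delta_m$ is independent of $XP_m$. We omit the subscripts $m$ and $J$ when they are fixed.

Put $T_\tau(Z)=\min_b\mathrm E\rho_\tau(Z-b)=\int_\tau^1(Q_Z-\mathrm EZ)$. On an atomless probability space, let
$$\mathcal C=\Big\{Y:\ \mathrm EY=0,\ T_\tau(Y)\le\int_\tau^1J\ \text{ for all }\tau\Big\}.$$
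These are the variables dominated by $J$ in convex order. Hence $\mathcal C$ is convex and weakly compact in $L^2$, and its elements satisfy $\|Y\|\le1$ and $\|Y\|_q\le B$. For $Y\in\mathcal C$, Hoeffding's covariance formula gives
$$\mathrm E YZ\le\int T_\tau(Y)\,dQ_Z(\tau)\le\int\Big(\int_\tau^1J\Big)dQ_Z(\tau)=D(Z)=\int T_\tau(Z)\,dJ(\tau).\tag{A.1}$$
The first inequality is an equality exactly when $Y$ and $Z$ are comonotone. In particular $D(Z)=\max_{Y\in\mathcal C}\mathrm EYZ$, and $D(Z)>0$ unless $Z$ is constant.

By the minimax theorem,
$$D(Z;t):=\min_{\|W\|\le t}D(Z-W)=\max_{Y\in\mathcal C}\{\mathrm EYZ-t\|Y\|\}.\tag{A.2}$$
This is 1-Lipschitz in $t$ and, for $W_2$, in the law of $Z$. For a vector $z\in\mathbb R^n$, (A.2) holds with the norm $\|\cdot\|_n$. The set $\mathcal C$ is then replaced by the convex hull $\mathcal P$ of the permutations of the vector with entries $a_i=n\int_{(i-1)/n}^{i/n}J$.

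### Standard facts

**(F1)** If $g$ is $L$-Lipschitz for the Frobenius norm, then
$$\mathrm P\{|g(X)-\mathrm Eg(X)|>t\}\le Ce^{-ct/L}$$
(Bobkov and Ledoux, 1997). The operator norm of $X$ has mean at most $C\sqrt n$ in case (I) (Latała, 2005). In case (G) the same holds for its restriction to $E_m+\mathbb R\delta_m$.

**(F2)** Consider $k$ independent vectors in $\mathbb R^d$ with empirical law $\hat\mu$, average law $\bar\mu$ and average $q$th moment $\mu_q$. Then
$$\mathrm EW_2^2(\hat\mu,\bar\mu)\le C(1+\mu_q)k^{-c},$$
with constants depending on $d$ and $q$. To see this, round to a grid of mesh $k^{-a}$ in $[-k^a,k^a]^d$. Rounding costs $O(k^{-2a}+\mu_qk^{-a(q-2)})$. Each cell frequency has variance at most $1/k$, so transporting one rounded law to the other costs $O(k^{2a+2ad-1/2})$ on average. Take $a$ small.

**(F3)** We use the Gaussian min–max theorem (Thrampoulidis, Oymak and Hassibi, 2015). Let $X,g,h$ have independent standard normal entries. For compact sets of $u$ and $a$ and a continuous $\psi$, put
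$$V_1=\min_u\max_a\{a^TXu+\psi(u,a)\},\qquad V_2=\min_u\max_a\{\|u\|g^Ta+\|a\|h^Tu+\psi(u,a)\}.$$
Then $\mathrm P(V_1<t)\le2\mathrm P(V_2\le t)$. If the sets are convex and $\psi$ is convex–concave, then also $\mathrm P(V_1>t)\le2\mathrm P(V_2\ge t)$.

Taking $a\in\mathcal P$ and $\psi=a^Tz$, this compares
$$\min_{\|u\|\in[r_1,r_2]}D(z-Xu)\qquad\text{with}\qquad\min_{r\in[r_1,r_2]}D\big(z+rg;\,r\|h\|/\sqrt n\big).\tag{A.3}$$
Lower bounds always transfer from the right to the left. Upper bounds transfer when $r_1=0$.

Partition $\{1,\dots,n\}$ into blocks $I$ of size of order $\sqrt n$, and let $F_I$ be the empirical law of the errors in $I$. By (F2) and the law of large numbers, with probability tending to one,
$$\frac1n\sum_i|\varepsilon_i|^q\le C,\qquad\sum_I\frac{|I|}nW_2^2(F_I,F)\le n^{-c}.\tag{A.4}$$
We condition throughout on such an $\varepsilon$. By convexity of $W_2^2$, its empirical law is within $n^{-c}$ of $F$.

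An event holds *with overwhelming probability* (w.o.p.) if its conditional failure probability is at most $C\exp(-n^c)$. Such events can be intersected over all pairs of candidates. Put $\zeta_n=(\log n)^{-8}$.

### Lemmas

**Lemma A.1.** *Let $0<t<\operatorname{sd}(Z)$. Then $D(Z;t)>0$. If $Y$ attains the maximum in (A.2), then $W=tY/\|Y\|$ is the unique minimizer, and $\mathrm EY(Z-W)=D(Z-W)$. Moreover, $W=\Psi(Z)$ for a Lipschitz function with $0\le\Psi'\le1$, and*
$$D(Z-W')\ge D(Z;t)+\frac{\|Y\|}{2t}\|W'-W\|^2\qquad\text{whenever }\|W'\|\le t.\tag{A.5}$$

For $J\in\mathcal J$, $0<\kappa\le1-\kappa_0$ and $0\le b\le B$, define
$$Z_r=e+bG'+rG,\qquad\Lambda(r)=D(Z_r;r\sqrt\kappa),\qquad\Lambda_*=\min_{r\ge0}\Lambda(r).$$
For candidate $m$ we take $\kappa=\kappa_m$ and $b=\|\delta_m\|$.

**Lemma A.2.** *The following hold with constants $R,c$ that are uniform in $(J,\kappa,b)$.*

*(i) $\Lambda$ has a unique minimizer $r_*\in(0,R]$, which is continuous in $(J,\kappa,b)$. At $Z=Z_{r_*}$ and $t=r_*\sqrt\kappa$, Lemma A.1 holds with $\|Y\|\ge c$ and $\mathrm E\Psi'(Z)=\kappa$.*

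*(ii) Let $r\le R+1$. Let $\xi$ be centred and independent of $Z_r$, with $\|\xi\|\le R+1$ and $\mathrm E\xi^4\le C\|\xi\|^4$. Then*
$$D(Z_r+\xi;r\sqrt\kappa)\ge\Lambda_*+c(r-r_*)^2+c\|\xi\|^2 .$$

*(iii) $D(e+s'G)-D(e+sG)\ge c(s'-s)^2$ for $0\le s\le s'\le B+R+1$.*

**Lemma A.3.** *For $J=\Phi^{-1}$, the number $\sigma_*^2=(1-\kappa)r_*^2/\kappa-b^2$ lies in $[0,\sigma^2]$. It is smaller than $\sigma^2$ unless $F$ is normal.*

The number $\sigma_m$ in Theorem 3.2 is this $\sigma_*$ for candidate $m$.

**Lemma A.4.** *In case (I), there is a threshold $\eta_n$, equal to a fixed negative power of $\log n$, with the following property. Let $J,J'\in\mathcal J$ and $\|z\|_n\le C$. Let $\mathcal T$ be a nonempty compact set of pairs $(\Delta,\Delta')$ with Euclidean norms at most $C$ and sup norms at most $\eta_n$. Put*
$$\Theta(X)=\min_{\mathcal T}\{D_J(z-X\Delta)+D_{J'}(z-X\Delta')\}.$$
*If $X^\circ$ is a standard Gaussian matrix, then $|\Theta(X)-\Theta(X^\circ)|\le\zeta_n^2$ w.o.p.*

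In case (I), call $u$ *flat* if $\|u\|_\infty\le\eta_n$. Let $u^\flat$ be $u$ with the coordinates exceeding $\eta_n$ in absolute value set to zero. In case (G), put $u^\flat=u$. Define
$$\mathcal S(\zeta)=\{u\in E_m:\ell(u)\le\Lambda_*+\zeta\}.$$

**Lemma A.5.** *W.o.p., the following hold for all $\zeta\in[\zeta_n,c]$. The set $\mathcal S(\zeta)$ is nonempty and lies in the ball of radius $R+1$. Its diameter is at most $C\zeta^{1/4}$, and its elements satisfy*
$$\big|\|u\|-r_*\big|+\|u-u^\flat\|\le C\sqrt\zeta .$$
*A convex function on $E_m$ that is within $\zeta$ of $\ell$ on that ball has all its minimizers in $\mathcal S(3\zeta)$.*

Least squares will be analysed through an auxiliary score. Put
$$r_\circ^2=\frac{\kappa(\sigma^2+b^2)}{1-\kappa},\qquad Z=Z_{r_\circ},\qquad J^\circ=Q_Z/\|Z\|.$$
After enlarging $B$, we have $J^\circ\in\mathcal J$. For this score, $Y=Z/\|Z\|$ attains the maximum in (A.2) at $t=r_\circ\sqrt\kappa$, by the Cauchy–Schwarz inequality. Also $\mathrm EYG=\sqrt\kappa$, so the minorant $\mathrm EYZ_r-r\sqrt\kappa$ of $\Lambda(r)$ is constant in $r$. Hence, for $J^\circ$,
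$$r_*=r_\circ,\qquad\Psi(z)=\kappa z,\qquad\Lambda_*^2=(1-\kappa)(\sigma^2+b^2).\tag{A.6}$$

**Lemma A.6.** *For every $\theta>0$ there is $\zeta>0$ such that the following holds w.o.p. For $u\in\mathcal S_m(\zeta)$ and $u'\in\mathcal S_l(\zeta)$, put*
$$U=(1-\kappa_{ml})(\delta_m+u)^T(\delta_l+u')-\delta_m^T\delta_l .$$
*If both scores are $\Phi^{-1}$, then $U\le\kappa_{ml}\sigma_m\sigma_l+\theta$. If the scores are $J_m^\circ$ and $J_l^\circ$, then $|U-\kappa_{ml}\sigma^2|\le\theta$.*

## Appendix B. Proofs of Lemmas A.1–A.3

**Proof of Lemma A.1.** Any minimizer $W$ and maximizer $Y$ in (A.2) form a saddle point of $\mathrm EY(Z-W)$. Since $t<\operatorname{sd}(Z)$, the variable $Z-W$ is not constant. So the value is positive and $Y\ne0$.

The saddle conditions give $W=tY/\|Y\|$ and $\mathrm EY(Z-W)=D(Z-W)$. By (A.1), $W$ and $Z-W$ are comonotone. Both are therefore nondecreasing functions of their sum, which gives $\Psi$. This structure is familiar from weak optimal transport (Gozlan and Juillet, 2020). Finally,
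$$D(Z-W')-D(Z;t)\ge\mathrm EY(W-W')=\frac{\|Y\|}t(t^2-\mathrm EWW')\ge\frac{\|Y\|}{2t}\|W-W'\|^2.\qquad\square$$

**Proof of Lemma A.2.** *The saddle point.* Compactness of $\mathcal J$ gives
$$\Lambda(r)\ge rD(G;\sqrt{1-\kappa_0})-\|Z_0\|\ge cr-C,$$
while $\Lambda(0)\le C$. So all minimizers lie in some interval $[0,R]$. The function $\Lambda(r)$ is positive and jointly continuous in $(J,\kappa,b,r)$, including at $\kappa=0$. Hence $\Lambda_*\ge c$.

The function $\mathrm EYZ_r-r\sqrt\kappa\|Y\|$ is affine in $r$ and concave in $Y$. It has a saddle point $(r_*,Y)$ on $[0,R+1]\times\mathcal C$, and $\|Y\|\ge\Lambda_*/\|Z_{r_*}\|\ge c$.

If $r_*=0$, then $\mathrm EYG\ge\sqrt\kappa\|Y\|>0$. But $Y$ is then comonotone with the atomless variable $Z_0$. It is thus a function of $Z_0$, and $\mathrm EYG=0$, a contradiction. So $r_*$ is interior and $\mathrm EYG=\sqrt\kappa\|Y\|$. This says that $\mathrm EWG=r_*\kappa$, and Stein's identity gives $\mathrm E\Psi'(Z)=\kappa$.

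*Curvature.* By compactness there is $a>0$ with the following property. Every nondecreasing, centred $Q$ with $\|Q\|_2\ge c$ and $\|Q\|_q\le B$ gives $dQ$-mass at least $a$ to $[a,1-a]$.

Let $z_\tau=Q_{Z_r}(\tau)$. For $r>0$, differentiating $T_\tau(Z_r)=\min_z\mathrm E\rho_\tau(Z_r-z)$ twice gives
$$\frac{d^2}{dr^2}T_\tau(Z_r)=f_{Z_r}(z_\tau)\operatorname{Var}(G\mid Z_r=z_\tau)=\min_v\mathrm E\big[(G-v)^2f(z_\tau-bG'-rG)\big].$$
Replace $f$ by a bounded continuous minorant $f_0\ge0$ that is positive wherever $f$ is. The resulting lower bound is positive and continuous on the compact set
$$\tau\in[a,1-a],\qquad 0\le b\le B,\qquad 0\le r\le B+R+1.$$
It is therefore at least $c$. By (A.1), $r\mapsto D_Q(Z_r)$ is uniformly strongly convex for all $Q$ as above. Taking $Q=J$ and $b=0$ proves (iii), because $D(e+sG)\ge D(e)$ by Jensen's inequality.

The same argument, applied to $\mathrm Ef_0(z-bG'-rG)$, shows that $f_{Z_r}\ge c$ within distance $c$ of $z_\tau$. Hence
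$$\mathrm E\rho_\tau(Z_r-z)\ge T_\tau(Z_r)+c\min\{(z-z_\tau)^2,1\}.$$
Let $\xi'$ be an independent copy of $\xi$. For $\tau\in[a,1-a]$, conditioning on $\xi$ gives
$$T_\tau(Z_r+\xi)-T_\tau(Z_r)\ge c\inf_z\mathrm E\min\{(\xi-z)^2,1\}\ge\frac c4\,\mathrm E\min\{(\xi-\xi')^2,1\}\ge c'\|\xi\|^2 .$$
The last step is the Paley–Zygmund inequality. For other $\tau$ the difference is nonnegative.

In (A.2), use a variable that has the law of $Y$ and is comonotone with $Z_r+\xi$. This gives
$$D(Z_r+\xi;r\sqrt\kappa)\ge\underline\Lambda(r)+c\|\xi\|^2,\qquad\underline\Lambda(r):=D_{Q_Y}(Z_r)-r\sqrt\kappa\|Y\| .$$
The function $\underline\Lambda$ is strongly convex and satisfies
$$\Lambda(r)\ge\underline\Lambda(r)\ge\mathrm EYZ_r-r\sqrt\kappa\|Y\|=\Lambda_* .$$
It therefore attains its minimum $\Lambda_*$ at $r_*$, which proves (ii). Taking $\xi=0$ gives the uniqueness and continuity of $r_*$. $\square$

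**Proof of Lemma A.3.** We adapt the Jensen argument of Gastwirth and Wolff (1968) to the map $\Psi$. Let $Z=Z_{r_*}$, $t=r_*\sqrt\kappa$ and $\mu=t/\|Y\|\ge t$. Put $V=Z-W$ and $I(\tau)=\int_\tau^1\Phi^{-1}$, so that $(\Phi^{-1})'=1/I$. The variable $Z$ has a smooth positive density, and $Q_Z=Q_W+Q_V$ with both terms locally Lipschitz.

We have $T_\tau(W)\le\mu I(\tau)$. Since $\mathrm EYV=D(V)$, (A.1) forces equality for $dQ_V$-almost every $\tau$. At a point of equality, the derivatives of the two sides agree, so $Q_W=\mu\Phi^{-1}$ there. It follows that $Q_W'=\mu/I$ almost everywhere on the set of equality. Off this set, $Q_V'=0$ almost everywhere. In both cases,
$$\Psi'(Q_Z(\tau))=\frac{Q_W'(\tau)}{Q_W'(\tau)+Q_V'(\tau)}=\frac1{1+I(\tau)Q_V'(\tau)/\mu}.$$
Moreover,
$$\int_0^1IQ_V'/\mu=D(V)/\mu=\mathrm EWV/\mu^2\le\mathrm EWV/t^2.$$
The Jensen and Cauchy–Schwarz inequalities now give
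$$\kappa=\mathrm E\Psi'(Z)\ge\frac{t^2}{t^2+\mathrm EWV}=\frac{t^2}{\mathrm EWZ}\ge\frac t{\|Z\|}.\tag{B.1}$$

Write $g=bG'+r_*G$ and $s^2=b^2+r_*^2$. By Stein's identity,
$$\|W/\kappa-g\|^2=t^2/\kappa^2-s^2=\sigma_*^2.\tag{B.2}$$
By (B.1), this is at most $\|Z\|^2-s^2=\sigma^2$.

Equality forces $W=\kappa Z$. Then $Q_V'>0$ everywhere, so $Q_W=\mu\Phi^{-1}$ and $Z$ is normal. Dividing characteristic functions shows that $e$ is normal. $\square$

## Appendix C. Proofs of Lemmas A.4 and A.5

The smoothing below, and the separation of a vector into large and small coordinates, follow ideas of Oymak and Tropp (2018).

**Proof of Lemma A.4.** Let $\lambda=(\log n)^A$, with $A$ large, and let $\eta_n=\lambda^{-6}$. Truncate $J$ and $J'$ at $\pm\lambda$, and let $a,a'$ be the resulting score vectors. Replace $\mathcal T$ by a $1/\lambda$-net with at most $(C\lambda)^{2p}$ points. Define
$$\tilde\Theta(X)=-\frac1{\lambda n}\log\sum_{(\Delta,\Delta')}\Big[\sum_{\pi,\pi'}\exp\big\{\lambda a_\pi^T(z-X\Delta)+\lambda {a'}_{\pi'}^T(z-X\Delta')\big\}\Big]^{-1},$$
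where $\pi,\pi'$ run over permutations. By (F1), for both $X$ and $X^\circ$,
$$\mathrm E|\Theta-\tilde\Theta|\le C\big(\lambda^{1-q/2}+\lambda^{-1}\log n\big).$$

Put $v_j=|\Delta_j|+|\Delta_j'|\le2\eta_n$. Let $\langle\cdot\rangle$ denote the average over the net, with weights proportional to the terms of the outer sum. As a function of the entry $X_{ij}$, each exponent is affine with slope at most $\lambda^2v_j$ in absolute value. The logarithm of the inner sum therefore has $k$th derivative $O((\lambda^2v_j)^k)$ for $k\le3$. Hölder's inequality gives
$$|\partial_{ij}^3\tilde\Theta|\le C\lambda^5n^{-1}\langle v_j^3\rangle .$$
Changing $X_{ij}$ by $s$ changes $\langle v_j^3\rangle$ by a factor of at most $\exp(4\lambda^2\eta_n|s|)$.

Let each entry of $X^t$ be taken independently from $X$ with probability $t$, and from $X^\circ$ otherwise. The derivative of $\mathrm E\tilde\Theta(X^t)$ is the sum over $(i,j)$ of the expected effect of exchanging that entry. Expand about zero in this entry. The terms up to second order cancel because the first two moments agree.

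The entries have exponential tails and $\lambda^2\eta_n\to0$. Hence the remainder is at most $C\lambda^5n^{-1}\mathrm E\langle v_j^3\rangle$, where the average may be evaluated at $X^t$ itself. Since $\sum_jv_j^3\le C\eta_n$,
$$\Big|\frac d{dt}\mathrm E\tilde\Theta(X^t)\Big|\le C\lambda^5\eta_n=C/\lambda .$$
For large $A$, the means of $\Theta(X)$ and $\Theta(X^\circ)$ thus differ by at most $\zeta_n^2/2$. The function $\Theta$ is $C/\sqrt n$-Lipschitz, so (F1) completes the proof. $\square$

**Proof of Lemma A.5.** By (F1), $\ell$ is $C$-Lipschitz w.o.p. We show that, w.o.p.,
$$\min_{\|u\|\le R}\ell(u)\le\Lambda_*+\zeta_n,\tag{C.1}$$
$$\ell(u)\ge\Lambda_*-\zeta_n+c(\|u^\flat\|-r_*)^2+c\|u-u^\flat\|^2\qquad\text{for }\|u\|\le R+1.\tag{C.2}$$

*Case (G).* Apply (A.3) conditionally on $z=\varepsilon-X\delta$. By (F1), (F2) and (A.4), w.o.p. the empirical law of $(z_i,g_i)$ is within $n^{-c}$ in $W_2$ of the law of $(Z_0,G)$. Also $\|h\|/\sqrt n$ is within $n^{-c}$ of $\sqrt\kappa$. The objective on the right of (A.3) is then $\Lambda(r)+O(n^{-c})$, uniformly for $r\le R+1$.

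The interval $[0,R]$ gives (C.1), with error $O(n^{-c})$. Dividing $[0,R+1]$ into intervals of length at most $\zeta_n^2$ and using Lemma A.2(ii) gives (C.2).

*Case (I), inequality (C.1).* By Lemma A.4 with $\Delta'=0$, it suffices to find, under the Gaussian design, a flat $u$ with $\|u\|\le R$ and $\ell(u)\le\Lambda_*+O(n^{-c})$.

If $p_m\ge\sqrt n$, take the minimizer of least norm in that ball. Its law is rotation invariant in $E_m$, so it is flat w.o.p. If $p_m<\sqrt n$, take $u=0$. This works because
$$\Lambda_*\ge D(Z_{r_*})-R\sqrt\kappa\ge\Lambda(0)-R\sqrt\kappa .$$

*Case (I), inequality (C.2).* Fix a set $S\subset A_m$ of at most $(R+1)^2/\eta_n^2$ coordinates. Fix a point $u^\sharp$ of a $\zeta_n^2$-net of the ball of radius $R+1$ in $\mathbb R^S$, and an interval $[r,r+\zeta_n^2]$ from a cover of $[0,R+1]$. There are at most $\exp\{(\log n)^C\}$ choices, so a union bound is allowed.

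Condition on the columns in $S$. Apply Lemma A.4 with $z=\varepsilon-Xu^\sharp$ to the vectors $\delta+u$, where $u$ is flat, is supported on $A_m\setminus S$, and has norm in the chosen interval. Under the Gaussian design, drop the flatness constraint and apply (A.3) as before. The subspace has dimension at most $p_m$, and $D(\cdot\,;t)$ decreases in $t$. So, w.o.p., all these $u$ satisfy
$$\ell(u^\sharp+u)\ge D(Z_r+\xi;r\sqrt\kappa)-O(\zeta_n^2),$$
where $\xi$ is an independent variable distributed as $-x^Tu^\sharp$. By (F1), $\mathrm E\xi^4\le C\|u^\sharp\|^4$. Lemma A.2(ii) and the Lipschitz property of $\ell$ give (C.2).

*Conclusion.* The convex set $\mathcal S(\zeta)$ meets the ball of radius $R$ by (C.1). For small $\zeta$ it misses the sphere of radius $R+1$ by (C.2). It therefore lies inside that sphere, and (C.2) gives the stated bound on its elements.

For $u,u'\in\mathcal S(\zeta)$, the midpoint also belongs to $\mathcal S(\zeta)$. Hence
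$$\|u-u'\|^2=2\|u\|^2+2\|u'\|^2-4\|(u+u')/2\|^2\le C\sqrt\zeta .$$

Finally, the perturbed function is at most $\Lambda_*+2\zeta$ at some point of the ball. It exceeds this value on the part of the ball outside $\mathcal S(3\zeta)$, which includes the boundary sphere. Convexity proves the last assertion. $\square$

## Appendix D. Proof of Lemma A.6

We begin with case (G). Fix a small $\kappa_1>0$. We write $\approx$ for equality up to an error that tends to zero, uniformly in $m,l$, when first $n\to\infty$ and then $\zeta\to0$. All statements hold w.o.p. By the diameter bound of Lemma A.5, it suffices to treat one point of each set $\mathcal S(\zeta)$.

*Step 1: a common representation of the two fits.* For each of the two models, run the subgradient method on $\ell$ from zero, for $N$ steps of size $N^{-1/2}$. Since $\ell$ is $C$-Lipschitz, the average iterate exceeds the minimum in (C.1) by at most $C/\sqrt N$. For a fixed $N=N(\zeta)$ we thus obtain $u_m\in\mathcal S_m(\zeta)$ and $u_l\in\mathcal S_l(\zeta)$. Put $\bar\Delta_m=\delta_m+u_m$, and likewise for $l$.

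The two runs use $X$ only through finitely many products of $X$ or $X^T$ with a vector. After orthogonalizing and inserting dummy queries, we may write these products as
$$Xv_1,\ X^To_1,\ \dots,\ Xv_k,\ X^To_k .$$
Here $k$ is fixed, and each query depends only on earlier answers. The matrices $\mathbf V=(v_t)$ and $\mathbf O=(o_t)$ have orthonormal columns, and the span of $\mathbf V$ contains $\bar\Delta_m$ and $\bar\Delta_l$. (If $p<k$, append unused Gaussian columns to $X$.)

We use Gaussian conditioning as in Bolthausen (2014) and Bayati and Montanari (2011). Let $\mathbf E$ be an independent $k\times k$ standard Gaussian matrix, and set
$$\gamma_t=\Big(I-\sum_{s<t}o_so_s^T\Big)Xv_t+\sum_{s<t}E_{st}o_s,\qquad h_t=\Big(I-\sum_{s\le t}v_sv_s^T\Big)X^To_t+\sum_{s\le t}E_{ts}v_s .$$
Given the past, the part of $X$ orthogonal on both sides to the earlier queries is standard Gaussian. Hence $\boldsymbol\Gamma=(\gamma_t)$ and $\mathbf H=(h_t)$ are independent standard Gaussian matrices. We have $h_s^Tv_t=o_s^TXv_t$ for $s<t$, and $h_s^Tv_t=E_{st}$ for $s\ge t$. Therefore
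$$X\mathbf V=\boldsymbol\Gamma+\mathbf O(\mathbf H^T\mathbf V-\mathbf E).\tag{D.1}$$

By Gaussian tail bounds, $\mathbf E$, $\mathbf H^T\delta_m$ and $\mathbf H^TP_m\delta_l$ have norm $o(\sqrt n)$, and likewise with $m,l$ exchanged. Also
$$\mathbf H^TA\mathbf H=\operatorname{tr}(A)I+o(n)\qquad\text{for }A\in\{P_m,P_l,P_mP_l\}.\tag{D.2}$$

By (F1) and (F2), the empirical law of the rows of $(\varepsilon,\boldsymbol\Gamma)$ converges in $W_2$ to that of $(e,\mathbf G)$, where $\mathbf G\sim N(0,I_k)$ is independent of $e$. Hold the data and $\mathbf E$ fixed, and take an optimal coupling. Through it, we regard all vectors in $\mathbb R^n$ as random variables on the same space as $(e,\mathbf G)$.

*Step 2: identification of one fit.* Suppose that $\kappa_m\ge\kappa_1$. Let $r_m$ and $\Psi_m$ be given by Lemma A.2. Put
$$t_m=r_m\sqrt{\kappa_m},\qquad s_m^2=\|\delta_m\|^2+r_m^2,\qquad\mathbf c_m=\mathbf H^Tu_m,\qquad d_m=\mathbf O\mathbf c_m .$$
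By Lemma A.5, $\|\bar\Delta_m\|\approx s_m$. Rescale $-\mathbf G^T\mathbf V^T\bar\Delta_m$ to have variance $s_m^2$, and call the result $g_m$. Let $Z_m=e+g_m$. By (D.1),
$$\varepsilon-X\bar\Delta_m\approx Z_m-d_m\quad\text{in }L^2 .$$

By (D.2), $\|d_m\|_n\le\sqrt{\kappa_m}\|u_m\|+o(1)\approx t_m$. Moreover,
$$D(Z_m-d_m)\approx\ell_m(u_m)\le D(Z_m;t_m)+\zeta.$$
Thus $d_m$ is almost feasible and almost optimal in (A.2). Shrinking it to norm at most $t_m$ and applying (A.5) gives
$$d_m\approx\Psi_m(Z_m)\quad\text{in }L^2.\tag{D.3}$$

In particular, $\|\mathbf c_m\|^2/p_m=\|d_m\|_n^2/\kappa_m\approx r_m^2$. Using (D.2) again,
$$\Big\|u_m-\frac{P_m\mathbf H\mathbf c_m}{p_m}\Big\|^2=\|u_m\|^2-\frac{2\|\mathbf c_m\|^2}{p_m}+\frac{\mathbf c_m^T\mathbf H^TP_m\mathbf H\mathbf c_m}{p_m^2}\approx0.\tag{D.4}$$
It follows that $\delta_l^Tu_m\approx0$.

*Step 3: the cross term.* Suppose that $\kappa_m,\kappa_l\ge\kappa_1$. Put $\xi_m=\Psi_m(Z_m)/\kappa_m$ and $\chi_m=\xi_m-g_m$. By (D.2)–(D.4),
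$$u_m^Tu_l\approx\frac{\operatorname{tr}(P_mP_l)}{p_mp_l}\,d_m^Td_l\approx\kappa_{ml}\,\mathrm E\xi_m\xi_l .$$
Since $\mathrm E\Psi_m'(Z_m)=\kappa_m$, Stein's identity shows that $\chi_m$ is orthogonal to every linear function of $\mathbf G$. The same holds for $\chi_l$. Therefore
$$\mathrm E\xi_m\xi_l=\mathrm Eg_mg_l+\mathrm E\chi_m\chi_l\approx\bar\Delta_m^T\bar\Delta_l+\mathrm E\chi_m\chi_l .$$
Combining these relations with $\bar\Delta_m^T\bar\Delta_l\approx\delta_m^T\delta_l+u_m^Tu_l$ gives
$$U\approx\kappa_{ml}\,\mathrm E\chi_m\chi_l .$$
For the score $\Phi^{-1}$, (B.2) says that $\|\chi_m\|=\sigma_m$, so $\mathrm E\chi_m\chi_l\le\sigma_m\sigma_l$. For the scores $J^\circ$, (A.6) gives $\chi_m=\chi_l=e$, so $\mathrm E\chi_m\chi_l=\sigma^2$.

If $\kappa_m<\kappa_1$, then $\kappa_{ml}<\kappa_1$, and $r_m\le C\sqrt{\kappa_1}$ by Lemma A.3 or (A.6). For the other model, either $r_l\le C\sqrt{\kappa_1}$ too, or Step 2 gives $\delta_m^Tu_l\approx0$. Hence $|U|\le C\sqrt{\kappa_1}$ up to a vanishing error. Choosing first $\kappa_1$ and then $\zeta$ proves the lemma in case (G).

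*Step 4: case (I).* Let $\zeta'$ be given by the Gaussian case with tolerance $\theta/3$. Consider the flat pairs $(u,u')$ of norm at most $R+1$ that violate the claimed inequality with tolerance $\theta/2$, and take the closure of this set.

Under the Gaussian design, every pair in this set has a component outside its $\mathcal S(\zeta')$. By (C.2),
$$\ell_m(u)+\ell_l(u')\ge\Lambda_{*m}+\Lambda_{*l}+\zeta'-\zeta_n$$
on the set. By Lemma A.4, under the actual design the sum is at least $\Lambda_{*m}+\Lambda_{*l}+\zeta'/2$ there.

Now let $u\in\mathcal S_m(\zeta)$ and $u'\in\mathcal S_l(\zeta)$. Their flat parts are within $C\sqrt\zeta$ of them, so at the flat parts the sum is at most $\Lambda_{*m}+\Lambda_{*l}+C\sqrt\zeta$. For small $\zeta$, the flat parts therefore satisfy the inequality with tolerance $\theta/2$. Hence $u,u'$ satisfy it with tolerance $\theta$. $\square$

## Appendix E. Proof of Theorem 3.1

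We control the leave-one-out residuals through stability, as Steinberger and Leeb (2016) did for a single estimator.

*Step 1: stability.* Let $I$ be a block or a single index. The empirical law $Z$ of a residual vector and the empirical law $Z'$ of its entries outside $I$ can be coupled to agree with probability at least $1-|I|/n$. By Hölder's inequality,
$$|D(Z)-D(Z')|\le\sup_{Y\in\mathcal C}\mathrm E|Y||Z-Z'|\le B(|I|/n)^{1/2-1/q}\|Z-Z'\|.$$
So, w.o.p., deleting $I$ changes $\ell_m$ by $O(n^{-c})$ on the ball of radius $R+1$. By Lemma A.5, the full and the deleted fits all belong to $\delta_m+\mathcal S_m(3\zeta_n)$. In particular,
$$\max_{m,I}\|\Delta_{m,-I}-\Delta_m\|\le C(\log n)^{-2}.\tag{E.1}$$
These vectors have norm at most $B+R+1$. In case (I), their sup norms tend to zero uniformly.

*Step 2: passage to blocks.* Let $I(i)$ be the block containing $i$. The vector $\Delta_{m,-i}-\Delta_{m,-I(i)}$ is independent of $x_i$. By (F1), (E.1) and a union bound over the $nM$ pairs $(i,m)$,
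$$\max_{i,m}|x_i^T(\Delta_{m,-i}-\Delta_{m,-I(i)})|=O_p(1/\log n).$$
Uniformly in $w$, we may therefore replace the leave-one-out residuals by
$$z_i(w)=\varepsilon_i-x_i^T\Delta_{-I(i)}(w),\qquad\Delta_{-I}(w)=\sum_mw_m\Delta_{m,-I}.$$

*Step 3: a fixed weight vector.* Put $\Delta(w)=\sum_mw_m\Delta_m$, and let $\mu_w$ be the law of $e+\|\Delta(w)\|G$.

Given the data outside a block $I$, the variables $z_i(w)$, $i\in I$, are independent. Their average law is the convolution of $F_I$ with the law of $-x^T\Delta_{-I}(w)$. The latter is within $o(1)$ of $N(0,\|\Delta(w)\|^2)$ in $W_2$. This follows from (E.1) and, in case (I), from the Lindeberg central limit theorem.

When $\|\Delta_{-I}(w)\|\le C$, the $W_2$ distance between the empirical and average laws in the block is a $C|I|^{-1/2}$-Lipschitz function of the rows in $I$. Apply (F1) and (F2) to each block. Combine the blocks by (A.4) and the convexity of $W_2^2$; this needs no independence between blocks. We obtain, w.o.p.,
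$$W_2(z(w),\mu_w)\le o(1),\tag{E.2}$$
with bounds that do not depend on $w$.

*Step 4: the whole simplex.* For fixed $k$, (E.2) holds simultaneously at the at most $M^k$ averages of $k$ vertices of $\mathcal W$. In particular, the pairs $(z(w)/\sqrt n,\Delta(w))$ have bounded norm at the vertices.

These pairs are linear in $w$. Drawing $k$ vertices independently with probabilities $w$ shows that every pair is within $C/\sqrt k$ of the pair at one such average (Maurey's argument). Letting $n\to\infty$ and then $k\to\infty$ makes (E.2) uniform on $\mathcal W$.

The law of a new residual is also within $o_p(1)$ of $\mu_w$, uniformly in $w$. Hence both $CV_n(w)$ and $\mathrm{CPE}_n(w)$ equal
$$D_{J_0}\big(e+L_n(w)^{1/2}G\big)+o_p(1)$$
uniformly. This proves the first assertion. The second follows from Lemma A.2(iii). $\square$

## Appendix F. Proofs of Theorems 3.2 and 4.1

**Proof of Theorem 3.2.** *The CQR fits.* Replacing $J_m$ by $\Phi^{-1}$ changes $\ell_m$ by $o(1)$ on the ball of radius $R+1$. By Lemma A.5, for each fixed $\zeta$, every $\hat u_m$ lies w.o.p. in the set $\mathcal S_m(\zeta)$ of the score $\Phi^{-1}$. Lemma A.6 and a union bound give
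$$\Delta_m^T\Delta_l\le\frac{\delta_m^T\delta_l+\kappa_{ml}\sigma_m\sigma_l}{1-\kappa_{ml}}+o_p(1)$$
uniformly in $m,l$. Multiplying by $w_mw_l\ge0$ and summing proves (3.2).

*The least squares fits.* Fix a model and a small $\zeta>0$, and use the score $J^\circ$. By Lemma A.6, (3.1) follows once we show that the least squares solution lies in $\mathcal S(\zeta)$ w.o.p.

Let $V_0$ be the minimum over $u\in E_m$ of the empirical standard deviation of $\varepsilon-X\delta-Xu$. Let $V_1\ge V_0$ be the minimum over $\|u\|\le R+1$. Since $D_{J^\circ}\le\operatorname{sd}$, it suffices to prove that $V_0\le\Lambda_*+\zeta$ w.o.p.

Let $\Pi$ be the projection onto the orthogonal complement of the constant vector and $XE_m$. Its rank is $n-1-p_m$ w.o.p., because $\mathcal S(\zeta)$ is bounded. The rows are exchangeable, so $\mathrm E\Pi$ is a multiple of the centring matrix. Using the independence of $X\delta$ and $\Pi$, and then (A.6),
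$$\mathrm EV_0^2=\mathrm E\|\Pi(\varepsilon-X\delta)\|_n^2=(1-\kappa)(\sigma^2+b^2)+o(1)=\Lambda_*^2+o(1).$$
By Markov's inequality, $V_0\le\Lambda_*+\zeta/2$ with probability bounded away from zero. On this event, intersected with that of Lemma A.5, the least squares solution lies in $\mathcal S(\zeta)$, and so $V_1=V_0$. Since $V_1$ is $C/\sqrt n$-Lipschitz in $X$, (F1) now gives $V_0\le V_1\le\Lambda_*+\zeta$ w.o.p.

*The comparison.* Lemma A.3 gives $\sigma_m\sigma_l\le\sigma^2$. So (3.3) follows from (3.1), (3.2) and Theorem 3.1.

Suppose that $F$ is not normal. By Lemma A.3, the continuity of $r_*$ and compactness, $\sigma^2-\sigma_m\sigma_l\ge c$ whenever $\kappa_m,\kappa_l\ge a/2$. The other pairs contribute at most $a/2$ to $\sum w_mw_l\kappa_{ml}$. Thus the sum in (3.1) exceeds that in (3.2) by at least $ca/2$. $\square$

**Proof of Theorem 4.1.** Given the subsets, Assumption 3 holds with $M\le n^2$. Put $\lambda=1-L_*/b_0^2\in(0,1)$. By (4.1),
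$$\lambda\gamma=\frac{L_*}{\sigma^2+L_*}<\frac{b_0^2}{\sigma^2+b_0^2}<1-\kappa_0 .$$
The list therefore contains $n$ subsets of size $\lfloor\lambda p\rfloor$. Let $w$ give them equal weights.

By hypergeometric concentration, $\kappa_{ml}\to\lambda^2\gamma$ in probability, uniformly over distinct pairs of these subsets. The diagonal terms in (3.1) contribute $O(1/n)$. The $\delta_m$ are bounded and IID with mean $-(1-\lambda)\beta+o(1)$, so
$$\Big\|\sum_mw_m\delta_m\Big\|^2\to(1-\lambda)^2b_0^2$$
in probability. Hence
$$L_n^{LS}(w)=\frac{(1-\lambda)^2b_0^2+\lambda^2\gamma\sigma^2}{1-\lambda^2\gamma}+o_p(1)=L_*+o_p(1).$$
The last equality uses $(1-\lambda)^2b_0^2+\lambda^2\gamma(\sigma^2+L_*)=(1-\lambda)L_*+\lambda L_*=L_*$.

By Theorem 3.1, $L_n(\hat w)\le L_n(w)+o_p(1)$. Since $\sum w_mw_l\kappa_{ml}\to\lambda^2\gamma>0$, both assertions follow from Theorem 3.2. $\square$
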